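# Sharp sample complexity of log-concave sampling with cocoercive stochastic gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a random convex function on $\mathbb R^d$ with $L$-Lipschitz gradient, whose gradient has variance at most $\upsilon$ at the minimizer of $\mathbb Ef$. We determine, up to universal constants, the smallest fixed number of independent copies of $f$ needed to sample from $\pi\propto e^{-\mathbb Ef}$ to a small total variation accuracy $\varepsilon$. If the copies are $m$-strongly convex, $\kappa=L/m\ge4$ and $\varepsilon\ge e^{-d}$, this number is of order $\kappa d\log(1/\varepsilon)+\upsilon/(m\varepsilon)$. If they are only convex, $d\ge2$, and a law within Wasserstein distance $W\ge L^{-1/2}$ of $\pi$ is given, it is of order $(Ld+\upsilon)W^2/\varepsilon^3$. Thus, unlike in optimization, the dimension cannot be removed even when all copies share a known minimizer. The lower bounds apply to every algorithm. They also show that the $\sqrt\upsilon$ dependence stated for this noise model by Durmus, Majewski and Miasojedow is unattainable, and we give a corrected bound for their algorithm in the smooth convex case. The matching upper bounds count copies, and allow each copy to be evaluated at many points.

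## 1 Introduction

We consider the task of drawing a point from a density
$$\pi(x)\propto e^{-U(x)},\qquad U(x)=\mathbb E f_Z(x),\qquad x\in\mathbb R^d,$$
when the law of $Z$ is unknown and only independent copies of the random convex function $f_Z$ are observed. The main example is a Bayesian posterior built on a large data set, with $Z$ a random minibatch. The standard method is Stochastic Gradient Langevin Dynamics (SGLD) [WT11],
$$X_{k+1}=X_k-\gamma\nabla f_{Z_{k+1}}(X_k)+\sqrt{2\gamma}\,G_{k+1},\tag{1}$$
where the $G_k$ are independent standard Gaussian vectors.

Many analyses of (1) assume that the variance of $\nabla f_Z(x)$ is bounded uniformly in $x$. This already fails for least squares. In stochastic optimization the remedy is well known: if each $f_z$ has an $L$-Lipschitz gradient, only the variance $\upsilon$ at the minimizer matters, and the complexity does not involve $d$. When $\upsilon=0$, which is called the interpolation regime, and $U$ is $m$-strongly convex, $O(\kappa\log(1/\varepsilon))$ copies suffice, where $\kappa=L/m$ [NSW16].

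Durmus, Majewski and Miasojedow [DMM18, Section 4] brought this idea to sampling through a cocoercivity assumption on the stochastic gradients. Their bounds contain an additional term $Ld$, depend on $\upsilon$ only through $\sqrt\upsilon$, and are polynomial in the accuracy. We ask which of these features belong to the problem and which to the algorithm or its analysis. Table 1 gives the answer.

| Setting | Stated in [DMM18] | Lower bound, any algorithm | Upper bound |
|---|---|---|---|
| Strongly convex, $m=1$, $\kappa\ge4$ | $\kappa d\,\varepsilon^{-2}+\sqrt{\kappa\upsilon}\,\varepsilon^{-1}$ | $\kappa d\log(1/\varepsilon)+\upsilon/\varepsilon$ | the same, if $\varepsilon\ge e^{-d}$ |
| Convex, warm start, $d\ge2$, $LW^2\ge1$ | $(Ld\,\varepsilon^{-4}+\sqrt{L\upsilon}\,\varepsilon^{-3})W^2$ | $(Ld+\upsilon)W^2\varepsilon^{-3}$ | the same |

*Table 1: Number of copies of $f_Z$ for a small total variation accuracy $\varepsilon$. The second column gives the leading terms of [DMM18, Corollaries 25 and 20], up to logarithms. The last two columns hide only universal constants.*

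Oracle lower bounds for stochastic gradient samplers were obtained by Chatterji, Bartlett and Long [CBL22]. The work closest to ours is that of Chen, Chewi, Daskalakis and Rakhlin [CCDR26]. Under a uniform variance bound $\sigma^2$, they prove a lower bound of order $\sigma^2/(m\varepsilon)$ and an upper bound $\tilde O(\kappa\sqrt d\,(1+\sigma^2/(m\varepsilon)))$. Ou and Wang [OW26] obtain tight bounds for that model in fixed dimension. The hard instances of [CBL22, CCDR26] are noisy at the minimizer, so they say nothing about $\upsilon=0$. Our lower bounds proportional to $\upsilon$ are the rare event argument of [CCDR26]. The new lower bounds are those proportional to $d$.

For noise with subexponential scale $\sigma$, [CCDR26] also gives the high-accuracy bound $\tilde O(\kappa\sqrt d+\sigma^2/m)$. In our model this scale can be $L\sqrt{d/m}$ at a typical point, which corresponds to $\kappa^2d$ times logarithmic factors. Their upper bounds count gradient evaluations, a more demanding measure of cost than ours. With exact gradients, $d^{o(1)}$ queries suffice for condition number 2 and constant accuracy [Ope26]. Limits of particular families of minibatch Markov chains are studied in [BDM18, JPS20, ZCD20].

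Our results are as follows.

- For strongly convex $f_z$ with a common minimizer and $\kappa\ge4$, every sampler using $n$ copies has worst-case error at least $c\,e^{-Cn/(\kappa d)}$. The obstruction is a complex zero of a partition function. A block version of the Poisson minibatch sampler of Zhang and De Sa [ZD19] attains this rate down to error $e^{-d}$.
- For convex $f_z$ and a warm start, under the conditions of Table 1, the optimal power of the accuracy is $\varepsilon^{-3}$. This power and the factor $Ld$ are both needed even when $\upsilon=0$.
- Four corollaries of [DMM18] prescribe fewer iterations than any algorithm needs. We locate the error and repair the bound for smooth convex potentials. We also show that the factor $d^3$ obtained there for SGLD started at the minimizer is optimal for this noise model.

Section 2 sets up the model. Section 3 contains the two main theorems, and Section 4 their consequences for SGLD. Section 5 lists what remains open. The longer proofs are in Section 6.

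### Notations and conventions

We write $\mu(\varphi)=\int\varphi\,d\mu$ and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The Kullback–Leibler divergence and the Wasserstein distance of order 2 are $\mathrm{KL}(\mu|\nu)$ and $W_2(\mu,\nu)$. Measures are identified with their densities. The letters $c,C,\varepsilon_0$ denote positive universal constants. In numerical expressions such as $\sqrt{2\pi}$, $\pi$ is the usual number. We often write $x=(u,w)\in\mathbb R\times\mathbb R^{d-1}$. Statement numbers in [DMM18] refer to its arXiv version.

A function $f$ is $m$-convex if $f-m\|\cdot\|^2/2$ is convex. Put $b_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. If $f$ is convex with $L$-Lipschitz gradient, then [Nes04, Theorem 2.1.5]
$$\|\nabla f(x)-\nabla f(y)\|^2\le\min\{L\langle\nabla f(x)-\nabla f(y),x-y\rangle,\ 2L\,b_f(x,y)\}.\tag{2}$$
If $\nu$ has an $\alpha$-convex potential with $\alpha>0$, the Talagrand, logarithmic Sobolev and Poincaré inequalities read [BGL14]
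$$\frac\alpha2W_2^2(\mu,\nu)\le\mathrm{KL}(\mu|\nu)\le\frac1{2\alpha}\mu\Big(\Big\|\nabla\log\frac{d\mu}{d\nu}\Big\|^2\Big),\qquad \mathrm{Var}_\nu(\varphi)\le\frac1\alpha\nu(\|\nabla\varphi\|^2).\tag{3}$$
The last one also holds for $\nu$ conditioned on a ball. We also use the entropy inequality
$$\mu(\varphi)\le\mathrm{KL}(\mu|\nu)+\log\nu(e^\varphi).\tag{4}$$

## 2 Sampling from independent copies of a convex function

Let $Z$ have law $\eta$, and let $(x,z)\mapsto f_z(x)$ be measurable. Fix $L>0$ and $\upsilon\ge0$. For $m\ge0$ we use the following condition.

**A1$(m)$.** Each $f_z$ is $m$-convex, has an $L$-Lipschitz gradient, and satisfies $f_z(0)=0$. The vector $\nabla f_Z(0)$ is square integrable. The potential $U=\mathbb Ef_Z$ satisfies $\int e^{-U}<\infty$, and $\mathbb E\|\nabla f_Z(x^\star)\|^2\le\upsilon$ at a minimizer $x^\star$ of $U$.

By (2), A1$(0)$ implies the cocoercivity assumption A4 of [DMM18]. For $m>0$, A1$(m)$ implies their assumption A6 with constants $m/2$ and $2L$.

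A *sampler with budget $n$* is a Markov kernel that receives the functions $f_{Z_1},\dots,f_{Z_n}$, with $Z_i$ independent of law $\eta$, and returns a point of $\mathbb R^d$. It may depend on the parameters of the problem, but not on the instance. Its *output law* is averaged over the $Z_i$ and its own randomness, as usual for SGLD. Any adaptive algorithm that makes at most $n$ stochastic gradient queries is such a sampler.

**Lemma 1.** *Assume A1$(0)$. Set $V=U-U(x^\star)$ and $a(x)=\mathbb E\|\nabla f_Z(x)-\nabla f_Z(x^\star)\|^2$. Then*
$$\mathbb E\|\nabla f_Z(x)-\nabla U(x)\|^2\le2a(x)+2\upsilon,\qquad a\le2LV,\qquad\pi(a)\le Ld,\qquad\pi(e^{V/2})\le2^d.$$

*Proof.* For the first inequality, bound the variance by the second moment. Averaging (2) over $Z$ gives $a\le2LV$ and $a(x)\le L\langle\nabla U(x),x-x^\star\rangle$. The last function has $\pi$-integral $Ld$ by integration by parts. Finally, $V(x^\star+y/2)\le V(x^\star+y)/2$ by convexity, so $\int e^{-V/2}\le2^d\int e^{-V}$. ∎

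The next lemma shows that an unbiased error in the potential has only a second order effect on the averaged law.

**Lemma 2.** *Let $\pi\propto e^{-U}$ with $U$ continuously differentiable. Let $\hat U$ be a random continuously differentiable $\alpha$-convex function, $\alpha>0$, and let $\hat\pi\propto e^{-\hat U}$. Suppose that $\xi=\hat U-U$ satisfies $\mathbb E\xi(x)=0$ for all $x$ and $\mathbb E\pi(|\xi|)<\infty$. Then*
$$\mathrm{TV}(\mathbb E\hat\pi,\pi)\le\mathbb E\,\pi(\|\nabla\xi\|^2)/(2\alpha).$$

*Proof.* By (3), $K=\mathbb E\,\mathrm{KL}(\pi|\hat\pi)$ is at most the right-hand side, which we may assume finite. We have
$$\log(\hat\pi/\pi)(x)=-\xi(x)+\pi(\xi)-\mathrm{KL}(\pi|\hat\pi).$$
This has expectation $-K$ for every $x$. Jensen's inequality gives $\mathbb E\hat\pi\ge e^{-K}\pi$ pointwise, so the distance is at most $1-e^{-K}\le K$. ∎

## 3 Main results

### 3.1 Strongly convex potentials

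Let $n_{\rm sc}(\varepsilon)$ be the smallest budget of a sampler whose output law is within total variation distance $\varepsilon$ of $\pi$ on every instance of A1$(m)$.

**Theorem 3.** *Let $d\ge1$, $m>0$, $\kappa=L/m\ge4$ and $0<\varepsilon\le\varepsilon_0$. Put $\ell=\log(1/\varepsilon)$. Then*
$$c\Big(\kappa d\,\ell+\frac{\upsilon}{m\varepsilon}\Big)\le n_{\rm sc}(\varepsilon)\le C\Big(\kappa(d+\ell)\,\ell+\frac{\upsilon}{m\varepsilon}\Big).$$
*The two sides have the same order when $\varepsilon\ge e^{-d}$. The lower bound also holds if the requirement on the output law $\nu$ is $\sqrt m\,W_2(\nu,\pi)\le\varepsilon$ or $\mathrm{KL}(\nu|\pi)\le\varepsilon^2$.*

By rescaling $x$ we take $m=1$, which replaces $L$ by $\kappa$ and $\upsilon$ by $\upsilon/m$. The statement for KL follows from Pinsker's inequality. The lower bound is then the combination of Proposition 4 and Lemma 5 with $s=1$.

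**Proposition 4.** *For $d\ge1$ and $\kappa\ge4$, there are three 1-convex functions with $\kappa$-Lipschitz gradients, all minimized at $0$, and laws $(\eta_\theta)_{|\theta|\le1/2}$ on these three functions, with the following properties. The corresponding potentials have 3-Lipschitz gradients. A sampler whose error in $\mathrm{TV}$ or in $W_2$ is at most $\varepsilon\le\varepsilon_0$ for every $\theta$ has budget $n\ge c\kappa d\log(1/\varepsilon)$.*

The proof is given in Section 6.1 and rests on two observations. First, $\pi$ puts little mass within distance $c\sqrt d$ of its mode. Over this distance, a gradient error of size $\kappa\sqrt d$ can be switched off without losing convexity or smoothness. Second, the output law of a sampler is a polynomial in $\theta$, whereas the target has a pole at each complex zero of its partition function. A link of this kind between fast simulation and analyticity is due to Nacu and Peres [NP05], for Bernoulli factories.

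The next lemma is the argument of [CCDR26, Proposition 4.1], written for our model.

**Lemma 5.** *Let $s>0$ and $\varepsilon\le1/6$. There are two instances with targets $\pi_\pm=\mathcal N(\mp6\varepsilon s e_1,s^2I)$, in which every $f_z$ has Hessian $s^{-2}I$ and the gradient variance is at most $\upsilon$, with the following property. A sampler with $\mathrm{TV}\le\varepsilon$ on both, or $W_2\le s\varepsilon$ on both, has budget $n\ge\upsilon s^2/(36\varepsilon)$.*

*Proof.* Put $\tau=6\varepsilon$ and $p=\min\{1,\tau^2/(\upsilon s^2)\}$. Start from $\|x\|^2/(2s^2)$, and add $\pm\tau u/(ps)$ with probability $p$. The targets are as stated, and the variance is $(1-p)\tau^2/(ps^2)\le\upsilon$.

The two instances produce the same data unless the rare term appears, so the output laws satisfy $\mathrm{TV}(\nu_+,\nu_-)\le np$. For $\psi=\sin(u/s)$ we have $\pi_-(\psi)-\pi_+(\psi)=2e^{-1/2}\sin\tau\ge\tau$. Under either accuracy requirement, $|\nu_\pm(\psi)-\pi_\pm(\psi)|\le2\varepsilon$. Hence $6\varepsilon\le4\varepsilon+2np$, that is, $n\ge\varepsilon/p$. ∎

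For the upper bound we first treat the case where the gradient is known exactly at one reasonably good point.

**A2$(D)$.** The potential $U(x)=\langle g,x\rangle+\mathbb Eh_Z(x)$ is 1-convex, and $g$ is known. Each $h_z$ is convex with $\kappa$-Lipschitz gradient, $h_z(0)=0$ and $\nabla h_z(0)=0$. Moreover $D\ge d$ and $U(0)-\min U\le D$.

Set
$$B=\{x:\|x\|^2\le20D\},\qquad\lambda=640\kappa D,\qquad n_0=\lceil10^4\kappa D\rceil,$$
and let $\pi_B$ be $\pi$ conditioned on $B$. On $B$ we have $0\le h_z\le10\kappa D\le\lambda/2$.

> **Algorithm 1.**
> 1. Draw $n_0$ functions. Sample $X_0$ from the density on $B$ proportional to $\exp\{-\langle g,x\rangle-n_0^{-1}\sum_ih_{Z_i}(x)\}$.
> 2. Given $X_k$, draw a Poisson$(\lambda)$ number of new functions. Keep each of them independently with probability $1-h_z(X_k)/\lambda$.
> 3. Sample $X_{k+1}$ from the density on $B$ proportional to $e^{-\langle g,x\rangle}\prod_{z\text{ kept}}(1-h_z(x)/\lambda)$, and return to step 2.

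All these densities are explicit and log-concave. The auxiliary Poisson variables are those of [ZD19], where they serve for single-site updates in factor graphs. Here the whole vector is updated, and each step halves the relative entropy up to an exponentially small term.

**Proposition 6.** *Assume A2$(D)$, and let $\mu_k$ be the law of $X_k$ in Algorithm 1. Then $\mathrm{TV}(\pi_B,\pi)\le e^{-D}$ and*
$$\mathrm{KL}(\mu_k|\pi_B)\le2^{-k}+16e^{-D}.$$

This is proved in Section 6.2. Section 6.3 reduces A1$(1)$ to A2$(D)$ and completes the proof of Theorem 3.

### 3.2 Convex potentials and a warm start

Now the sampler is also given a law $\mu_0$ with $W_2(\mu_0,\pi)\le W$. Let $n_{\rm c}(\varepsilon)$ be the smallest budget that guarantees total variation error at most $\varepsilon$ for every instance of A1$(0)$ and every such $\mu_0$.

**Theorem 7.** *Let $d\ge2$, $LW^2\ge1$ and $0<\varepsilon\le\varepsilon_0$. Then*
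$$c\,\frac{(Ld+\upsilon)W^2}{\varepsilon^3}\le n_{\rm c}(\varepsilon)\le\Big\lceil\frac{2(Ld+\upsilon)W^2}{\varepsilon^3}\Big\rceil.$$
*The lower bound allows complete knowledge of $\mu_0$. The upper bound uses one draw from $\mu_0$.*

*Proof.* For the upper bound we take one long step of the proximal sampler [LST21, CCSW22], with $U$ replaced by $U_n=n^{-1}\sum_if_{Z_i}$. Let $t=W^2/\varepsilon^2$. Draw $X_0\sim\mu_0$, set $Y=X_0+\sqrt t\,G$ with $G$ standard Gaussian, and return a point with density proportional to
$$\exp\{-U_n(x)-\|x-Y\|^2/(2t)\}.$$

Since $\mathrm{TV}(\mathcal N(x,tI),\mathcal N(y,tI))\le\|x-y\|/(2\sqrt t)$, replacing $\mu_0$ by $\pi$ changes the output law by at most $\varepsilon/2$. So suppose that $X_0\sim\pi$. The law of $X_0$ given $Y$ then has potential $U+\|\cdot-Y\|^2/(2t)$. Apply Lemma 2 to this conditional law, with $\alpha=1/t$, and average over $Y$. By Lemma 1, the remaining error is at most
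$$\frac t2\,\mathbb E\,\pi(\|\nabla U_n-\nabla U\|^2)\le\frac{t(Ld+\upsilon)}n\le\frac\varepsilon2.$$

For the lower bound, apply Lemma 5 with $s=W/(6\varepsilon)$ and $\mu_0=\mathcal N(0,s^2I)$. Then $s^{-2}\le L$ and $W_2(\mu_0,\pi_\pm)=W$, so $n\ge c\upsilon W^2/\varepsilon^3$. The other term is given by the next proposition. ∎

**Proposition 8.** *Let $d\ge2$, $LW^2\ge1$ and $\varepsilon\le\varepsilon_0$. There are two instances of A1$(0)$ with $x^\star=0$ and $\upsilon=0$, whose targets satisfy $W_2(\pi_+,\pi_-)\le W$, such that a sampler with $\mathrm{TV}\le\varepsilon$ on both has budget $n\ge cLdW^2/\varepsilon^3$.*

Here $\mu_0=\pi_+$ is a warm start for both instances. The proof is in Section 6.4. It uses $d-1$ very flat directions to carry a typical point far from the minimizer. There, a rare function exerts a large force in the one remaining direction.

## 4 Consequences for SGLD

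We first compare these results with the corollaries of [DMM18] that rely on cocoercivity.

**Proposition 9.** *Corollaries 16, 20, 24 and 25 of [DMM18] do not hold as stated. Already for $d=1$, the numbers of stochastic gradients that they prescribe are insufficient for every algorithm.*

*Proof.* Take no nonsmooth part and start from $\delta_0$. Let $g_0(x)=x^2/2$. For Corollary 16, which requires a Lipschitz potential, use instead the Huber function equal to $x^2/2$ on $[-1,1]$ and to $|x|-1/2$ elsewhere. Let $f_Z=g_0\pm x/(2p)$ with probability $p$, and $f_Z=g_0$ otherwise.

The two targets $\pi_\pm\propto e^{-g_0\mp x/2}$ are distinct and do not depend on $p$. The hypotheses of the corollaries hold with constants independent of $p$, except for the variance $\upsilon=(1-p)/(4p)$.

Fix the accuracy and let $p\to0$. The largest permitted step $\gamma$ is of order $\sqrt p$, and the prescribed number of iterations is $n=O(p^{-1/2})$. Indeed, the second moments entering this number are $O(1+\gamma^2\upsilon)=O(1)$ in the first three corollaries. In the last one they are $O(1+\gamma\upsilon)=O(p^{-1/2})$, because the recursion (1) is linear.

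For any algorithm with this budget, $\mathrm{TV}(\nu_+,\nu_-)\le np\to0$. Choose a bounded Lipschitz $\psi$ with $\pi_+(\psi)\ne\pi_-(\psi)$. If the accuracy, in KL or in $W_2$, was fixed small enough, then $|\nu_+(\psi)-\nu_-(\psi)|$ stays bounded away from zero. This is a contradiction. ∎

The error is in the last line of the proofs of Propositions 15, 19 and 23 of [DMM18]. There the variance at $x$ is bounded by $a(x)$, which vanishes at $x^\star$. The results of that paper for exact gradients or uniformly bounded variance do not use this step. Here is a corrected bound for smooth potentials. It also dispenses with the second moment of $\mu_0$ that appears in their Corollary 20.

**Proposition 10.** *Assume A1$(0)$, $W_2(\mu_0,\pi)\le W$ and $\gamma\le1/(10L)$. Let $\mu_k$ be the law of $X_k$ in (1), and $\nu_n=n^{-1}\sum_{k=1}^n\mu_k$. Then*
$$\mathrm{KL}(\nu_n|\pi)\le\frac{2W^2}{\gamma n}+\gamma(11Ld+3\upsilon).$$

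*Proof.* Write $K_k=\mathrm{KL}(\mu_k|\pi)$ and $v_k=\int\mathbb E\|\nabla f_Z-\nabla U\|^2d\mu_k$. With no nonsmooth part, [DMM18, Lemma 30] states that for $\gamma\le1/L$,
$$2\gamma K_{k+1}\le W_2^2(\mu_k,\pi)-W_2^2(\mu_{k+1},\pi)+\gamma^2\{2Ld+(1+\gamma L)v_k\}.$$
In particular $K_k$ is finite for $k\ge1$.

Lemma 1 gives $v_k\le2\mu_k(a)+2\upsilon$. Together with (4), it gives $\mu_k(a)\le4L(K_k+d)$ for $k\ge1$. Coupling $\mu_0$ with $\pi$ gives $\mu_0(a)\le2L^2W^2+2Ld$. Summing over $k<n$, we obtain
$$2\gamma\sum_{k=1}^nK_k\le W^2+2n\gamma^2Ld+2.2\,\gamma^2\Big(2L^2W^2+4nLd+n\upsilon+4L\sum_{k=1}^nK_k\Big).$$
Since $8.8\gamma L\le1$, the last sum can be absorbed on the left. Convexity of KL finishes the proof. ∎

Thus SGLD reaches total variation accuracy $\varepsilon$ with $O((Ld+\upsilon)W^2/\varepsilon^4)$ gradient evaluations. In the range of Theorem 7, no algorithm improves on this bound by more than a factor of order $1/\varepsilon$.

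Suppose next that $U(x)-U(x^\star)\ge\|x-x^\star\|/2$ whenever $\|x-x^\star\|\ge2$. Then $W_2^2(\delta_{x^\star},\pi)=O(d^2)$ by [DMM18, Proposition 32]. For fixed $L$, $\upsilon$ and $\varepsilon$, SGLD started at $x^\star$ therefore needs $O(d^3)$ steps, as in [DMM18, Table 6]. Under A1$(0)$ this power cannot be lowered.

**Proposition 11.** *Let $d\ge101$. There are two instances of A1$(0)$ with $L=3$, $\upsilon=0$, $x^\star=0$ and the growth condition above, such that a sampler with $\mathrm{TV}\le1/200$ on both has budget $n\ge cd^3$.*

The proof is in Section 6.5.

Finally, the lower bound persists for large finite sums, even if the data points are chosen adaptively. A common minimizer is exactly what control variates centred at the mode provide [BFFN19].

**Corollary 12.** *Let $\kappa=L/m\ge4$, $\varepsilon\le\varepsilon_0/2$ and $N\ge\kappa d/\varepsilon$. Consider potentials $N^{-1}\sum_{i=1}^Nf_i$, where each $f_i$ is $m$-convex, has an $L$-Lipschitz gradient and is minimized at $0$. An algorithm that reads at most $n$ of the $f_i$ and samples every such target with $\mathrm{TV}\le\varepsilon$ has $n\ge c\kappa d\log(1/\varepsilon)$.*

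*Proof.* Take $m=1$. Let the $f_i$ be independent draws from the law $\eta_\theta$ of Proposition 4, each drawn when it is first read. This turns the algorithm into a sampler with budget $n$. By Lemmas 1 and 2, the average of the random finite-sum target is within $\kappa d/N\le\varepsilon$ of the target associated with $\eta_\theta$. Apply Proposition 4 with accuracy $2\varepsilon$. ∎

## 5 Discussion

For optimization, smoothness of the individual functions reduces the noise to its value at the minimizer. For sampling it leaves an effective variance of order $Ld$, and our examples show that all of it can act in a single direction. When $\upsilon=0$, the optimal number of copies grows logarithmically in $1/\varepsilon$ under strong convexity (in the range of Theorem 3), but like $\varepsilon^{-3}$ when only a Wasserstein warm start is assumed.

Several questions remain. Our matching upper bounds are in total variation, and they count copies of $f_Z$ but not the work of sampling from the explicit log-concave densities. We have not shown that the same rates can be reached with one gradient evaluation per copy. For $\log(1/\varepsilon)\gg d$, the first terms in Theorem 3 differ by a factor $\log(1/\varepsilon)/d$. Finally, the logarithm in Proposition 4 is proved for a fixed budget, and may disappear if only the expected number of copies is counted.

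## 6 Postponed proofs

### 6.1 Proof of Proposition 4

**A reference law.** Put
$$g_0(x)=\tfrac12\|x\|^2+\tfrac12(|u|-1)_+^2,\qquad U_0=g_0+\tfrac14\|x\|^2,\qquad\pi_0\propto e^{-U_0}.$$
The density $q$ of $u$ under $\pi_0$ is even and does not depend on $d$. It is $C^1$ and piecewise smooth, and its third distributional derivative is $q(1)(\delta_{-1}-\delta_1)$ plus an integrable function. By the Riemann–Lebesgue lemma, its Fourier transform satisfies
$$t^3\hat q(t)=-2q(1)\sin t+o(1),\qquad t\to\infty.$$
Fix $t_1>0$ with $\hat q(t_1)<0$, and set $\rho=|\hat q(t_1)|/7$. Both numbers are universal.

**A zero of the partition function.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put
$$r=\rho\sqrt d,\qquad S(x)=u\,\chi(\|x\|/r).$$
The derivatives of $\chi$ vanish outside $[1/2,1]$. Hence there is a universal $A\ge1$ with $\|\nabla S\|\le A$ and $\|\nabla^2S\|_{\rm op}\le A/r$.

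Since $0\le U_0\le5\|x\|^2/4$, the density $\pi_0$ is at most $(5/(4\pi))^{d/2}$. The ball of radius $r$ has volume at most $(2\pi e\rho^2)^{d/2}$. Therefore
$$\pi_0(S\ne u)\le(5e\rho^2/2)^{d/2}\le3\rho.$$
The function $t\mapsto\pi_0(e^{-itS})$ is real, because $S$ is odd and $\pi_0$ is even. It equals $1$ at $0$, and at $t_1$ it is at most $\hat q(t_1)+6\rho<0$. So there is $t_0\in(0,t_1)$ with
$$\pi_0(e^{-it_0S})=0.\tag{5}$$

**The instances.** Define
$$g_\pm=g_0+\frac\kappa8\Big(\|x\|^2\pm\frac{2r}AS\Big).$$
The Hessian of the bracket lies between $0$ and $4I$. Thus $g_0,g_+,g_-$ are 1-convex, and their gradients are Lipschitz with constant $2+\kappa/2\le\kappa$. All three vanish at $0$, together with their gradients.

For $|\theta|\le1/2$, let $\eta_\theta$ give them the probabilities
$$p_0=1-2/\kappa,\qquad p_\pm(\theta)=(1\pm\theta/\sqrt d)/\kappa.$$
The mean potential is $U_\theta=U_0+\beta\theta S$, where $\beta=\rho/(2A)\le1$. Its gradient is Lipschitz with constant $2+(2/\kappa)(\kappa/2)=3$. Let $\pi_\theta\propto e^{-U_\theta}$.

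**Analytic continuation.** Let $Q$ be a sampler with budget $n$ and output laws $\nu_\theta$, and put $\psi=e^{it_0S}$. Then
$$P(\theta):=\nu_\theta(\psi)=\sum_{z\in\{0,+,-\}^n}Q(z,\psi)\prod_{i=1}^np_{z_i}(\theta)$$
is a polynomial in $\theta$, and $|Q(z,\psi)|\le1$. For complex $\theta$ with $|\mathrm{Re}\,\theta|\le1/2$, we have
$$|1\pm\theta/\sqrt d|\le1\pm\mathrm{Re}\,\theta/\sqrt d+(\mathrm{Im}\,\theta)^2/d.$$
It follows that
$$|P(\theta)|\le(p_0+|p_+|+|p_-|)^n\le\exp\{2n(\mathrm{Im}\,\theta)^2/(\kappa d)\}.\tag{6}$$

Consider the entire function
$$F(\theta)=\pi_0(e^{-\beta\theta S})\,P(\theta)-\pi_0(\psi\,e^{-\beta\theta S}).$$
By (5), $F(it_0/\beta)=-1$. Let $T=t_1/\beta$, and let $\mathcal R$ be the rectangle $|\mathrm{Re}\,\theta|\le1/2$, $0\le\mathrm{Im}\,\theta\le2T$. On $\mathcal R$ we have $\pi_0(|e^{-\beta\theta S}|)\le\pi_0(e^{|u|})$, which is a universal constant.

For real $\theta$,
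$$F(\theta)=\pi_0(e^{-\beta\theta S})\{\nu_\theta(\psi)-\pi_\theta(\psi)\}.$$
The function $\psi$ is bounded by $1$ and is $t_1A$-Lipschitz. So under either accuracy requirement, and using (6), there is a universal $C$ such that
$$|F|\le C\varepsilon\ \text{ on the base of }\mathcal R,\qquad|F|\le Ce^{8nT^2/(\kappa d)}\ \text{ on }\mathcal R.$$

The harmonic function
$$\omega(\theta)=\cos(\pi\,\mathrm{Re}\,\theta)\,\frac{\sinh(\pi(2T-\mathrm{Im}\,\theta))}{\sinh(2\pi T)}$$
is at most $1$ on the base and vanishes on the other three sides. The maximum principle for the subharmonic function $\log|F|$ gives
$$\log|F|\le\log C+8nT^2/(\kappa d)-\omega\log(1/\varepsilon)\quad\text{on }\mathcal R.$$
At $\theta=it_0/\beta$ the left side is $0$, and $\omega\ge\sinh(\pi T)/\sinh(2\pi T)$, a universal positive number. For $\varepsilon\le\varepsilon_0$ this gives $n\ge c\kappa d\log(1/\varepsilon)$. ∎

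### 6.2 Proof of Proposition 6

Apply Lemma 1 to $f_z=\langle g,\cdot\rangle+h_z$, and recall that $V(0)\le D$. By Markov's inequality, $\pi(V>t)\le e^{D-t/2}$. Strong convexity gives
$$\|x\|^2\le2\|x-x^\star\|^2+2\|x^\star\|^2\le4V(x)+4D.$$
Hence $V>4D$ outside $B$, and $\mathrm{TV}(\pi_B,\pi)=\pi(B^c)\le e^{-D}\le1/2$. Integrating the tail bound gives
$$\pi_B\big((V-4D)_+\big)\le4e^{-D}.\tag{7}$$
Since $\nabla h_z(0)=0$, Lemma 1 also gives
$$\mathbb E\|\nabla h_Z(y)\|^2\le2a(y)+2a(0)\le4\kappa\{5D+(V(y)-4D)_+\}.\tag{8}$$

Both parts of the algorithm are controlled by a transport inequality for the cost
$$\varrho^2(x,y)=\mathbb E\,(h_Z(x)-h_Z(y))^2.$$

**Lemma 13.** *For every law $\mu$ on $B$ there is a coupling $X\sim\mu$, $Y\sim\pi_B$ with*
$$\mathbb E\varrho^2(X,Y)\le160\kappa D\{\mathrm{KL}(\mu|\pi_B)+16e^{-D}\}.$$

*Proof.* Assume that the divergence is finite, and take an optimal coupling for $W_2$. We first show that
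$$\mathbb E\,b_U(X,Y)\le\mathrm{KL}(\mu|\pi_B).\tag{9}$$
This is an inequality of Cordero-Erausquin [Cor17]. We include the argument because of the restriction to $B$.

Let $\mathscr H(\mu)=\int\mu\log\mu$. Let $\mu^t$ be the law of $X^t=(1-t)Y+tX$, which is supported in $B$. The map $t\mapsto\mathscr H(\mu^t)$ is convex [McC97]. Therefore
$$0\le\mathrm{KL}(\mu^t|\pi_B)\le t\{\mathscr H(\mu)-\mathscr H(\pi_B)\}+\mathbb E[U(X^t)-U(Y)].$$
Divide by $t$ and let $t\to0$. This gives $\mathscr H(\mu)-\mathscr H(\pi_B)\ge-\mathbb E\langle\nabla U(Y),X-Y\rangle$, which is (9).

For $x,y\in B$, write
$$h_z(x)-h_z(y)=\langle\nabla h_z(y),x-y\rangle+b_{h_z}(x,y).$$
We have $\|x-y\|^2\le\min\{80D,\,2b_U(x,y)\}$. Also $0\le b_{h_z}(x,y)\le40\kappa D$ and $\mathbb Eb_{h_Z}=b_U$. With (8) this yields
$$\begin{aligned}\varrho^2(x,y)&\le8\kappa\{5D+(V(y)-4D)_+\}\|x-y\|^2+80\kappa D\,b_U(x,y)\\&\le160\kappa D\,b_U(x,y)+640\kappa D\,(V(y)-4D)_+.\end{aligned}$$
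Take expectations, and use (7) and (9). ∎

**Contraction.** Given $X_k=x$, the kept functions form a Poisson process with intensity $(\lambda-h_z(x))\eta(dz)$. Call its law $\mathsf P_x$. Relative to the Poisson process with intensity $\lambda\eta$, it has density
$$e^{\mathbb Eh_Z(x)}\prod_{z\text{ kept}}(1-h_z(x)/\lambda).$$
The first factor cancels the unknown part of $\pi_B(x)$. So step 3 samples exactly from the conditional law of $x$ given the kept functions, when $x$ has prior $\pi_B$. In particular, it maps $\int\mathsf P_y\,\pi_B(dy)$ to $\pi_B$.

The divergence between two Poisson processes with intensities $j\eta$ and $j'\eta$ is
$$\int\{j\log(j/j')-j+j'\}\,d\eta\le\int(j-j')^2/j'\,d\eta.$$
Our intensities are at least $\lambda/2$, so $\mathrm{KL}(\mathsf P_x|\mathsf P_y)\le2\varrho^2(x,y)/\lambda$. Data processing, joint convexity of KL and Lemma 13 now give
$$\mathrm{KL}(\mu_{k+1}|\pi_B)\le\mathbb E\,\mathrm{KL}(\mathsf P_X|\mathsf P_Y)\le\tfrac12\mathrm{KL}(\mu_k|\pi_B)+8e^{-D}.$$
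It remains to prove that $\mathrm{KL}(\mu_0|\pi_B)\le1$.

**The initial law.** We use a change of measure, as in PAC-Bayesian bounds [Cat07]. Define
$$\bar h_z=h_z-\pi_B(h_z),\qquad\Psi=\mathbb E\bar h_Z^2,\qquad\zeta=\mathbb E\bar h_Z-n_0^{-1}\sum_i\bar h_{Z_i}.$$
Step 1 samples from $\hat\pi\propto e^\zeta\pi_B$, and $\mu_0=\mathbb E\hat\pi$. Put $J=\mathbb E\,\mathrm{KL}(\hat\pi|\pi_B)$. It is finite because $\zeta$ is bounded on $B$, and $\mathrm{KL}(\mu_0|\pi_B)\le J$ by convexity. Since $\pi_B(\zeta)=0$,
$$\hat\pi(\zeta)=\mathrm{KL}(\hat\pi|\pi_B)+\mathrm{KL}(\pi_B|\hat\pi),$$
and so $\mathbb E\hat\pi(\zeta)\ge J$.

For fixed $x\in B$, the variable $2\zeta(x)$ is a sum of independent centred terms bounded by $40\kappa D/n_0\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb Ee^{2\zeta(x)}\le e^{4\Psi(x)/n_0}$. Apply (4) to $\hat\pi$, $\pi_B$ and $\varphi=2\zeta-4\Psi/n_0$, then take expectations and use Jensen's inequality. We obtain $2J-4\mu_0(\Psi)/n_0\le J$, that is,
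$$J\le4\mu_0(\Psi)/n_0.$$

The Poincaré inequality, (7) and (8) give $\pi_B(\Psi)=\mathbb E\,\mathrm{Var}_{\pi_B}(h_Z)\le36\kappa D$. Moreover $\Psi(x)\le2\varrho^2(x,y)+2\Psi(y)$. Lemma 13 and $16e^{-D}\le6$ therefore yield
$$\mu_0(\Psi)\le\kappa D\,(320J+2000).$$
Thus $J\le0.128J+0.8$, and $J\le1$. ∎

### 6.3 Proof of the upper bound in Theorem 3

Take $m=1$ and $\ell\ge1$, and set
$$n_1=\lceil\kappa+50\upsilon/\varepsilon\rceil,\qquad D=d+2\ell+3,\qquad k=\lceil3\ell\rceil.$$

**Finding a centre.** Let $\hat x$ minimize the sum of $n_1$ copies $f_1,\dots,f_{n_1}$. We claim that
$$\mathbb EV(\hat x)\le8\upsilon/n_1.\tag{10}$$
This is the usual stability argument [BE02]. Add an independent copy $f_0$. Let $\bar f$ be the average of $f_0,\dots,f_{n_1}$, and let $y$ be its minimizer.

The sum $f_1+\dots+f_{n_1}$ is $n_1$-convex and has gradient $-\nabla f_0(y)$ at $y$. So $\|\hat x-y\|\le\|\nabla f_0(y)\|/n_1$. As $n_1\ge\kappa$, smoothness gives
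$$f_0(\hat x)\le f_0(y)+2\|\nabla f_0(y)\|^2/n_1.$$
We have $\mathbb Ef_0(\hat x)=\mathbb EU(\hat x)$ by independence, and $\mathbb Ef_0(y)=\mathbb E\bar f(y)\le U(x^\star)$ by exchangeability. Exchangeability, (2) and the bound $\|y-x^\star\|\le\|\nabla\bar f(x^\star)\|$ also give
$$\mathbb E\|\nabla f_0(y)\|^2\le2\upsilon+2\kappa\,\mathbb E\langle-\nabla\bar f(x^\star),y-x^\star\rangle\le2\upsilon+\frac{2\kappa\upsilon}{n_1+1}\le4\upsilon.$$
This proves (10).

**Estimating one gradient.** Let $g$ be the average of $\nabla f_Z(\hat x)$ over $n_1$ new copies, and put $\Delta=g-\nabla U(\hat x)$. Then $\mathbb E\Delta=0$. By Lemma 1 and (10),
$$\mathbb E\|\Delta\|^2\le\{2\upsilon+4\kappa\,\mathbb EV(\hat x)\}/n_1\le34\upsilon/n_1.$$
Let $\hat U=U+\langle\Delta,\cdot\rangle$ and $\hat\pi\propto e^{-\hat U}$. Lemma 2 gives $\mathrm{TV}(\mathbb E\hat\pi,\pi)\le\varepsilon$.

**Running Algorithm 1.** With $h_z(x)=b_{f_z}(\hat x+x,\hat x)$, we have
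$$\hat U(\hat x+x)-\hat U(\hat x)=\langle g,x\rangle+\mathbb Eh_Z(x).$$
By strong convexity, $\min\hat U\ge\hat U(x^\star)-\|\Delta\|^2/2$. Hence
$$\hat U(\hat x)-\min\hat U\le V(\hat x)+\|\Delta\|\|\hat x-x^\star\|+\|\Delta\|^2/2\le2V(\hat x)+\|\Delta\|^2.$$
The right side has mean at most $50\upsilon/n_1\le\varepsilon$. So A2$(D)$ holds, in coordinates centred at $\hat x$, with probability at least $1-\varepsilon$.

Run $k$ steps of Algorithm 1 with new copies and return $\hat x+X_k$. When A2$(D)$ holds, Proposition 6 and Pinsker's inequality put the conditional output law within $2\varepsilon$ of $\hat\pi$.

The $k$ steps use a Poisson$(k\lambda)$ number of copies. This exceeds $3k\lambda$ with probability at most $e^{-k\lambda}\le\varepsilon$, in which case we stop and return $\hat x$. The total error is at most $5\varepsilon$, and the budget is
$$2n_1+n_0+\lceil3k\lambda\rceil\le C\{\kappa(d+\ell)\ell+\upsilon/\varepsilon\}.$$
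Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

### 6.4 Proof of Proposition 8

Let $\delta_\pm(x)$ be the distance from $x=(u,w)$ to the convex cone $\{\pm u+\|w\|\le0\}$. Then $\delta_-(u,w)=\delta_+(-u,w)$, and
$$\delta_+(x)=\begin{cases}0,&u\le-\|w\|,\\(\|w\|+u)/\sqrt2,&|u|\le\|w\|,\\\|x\|,&u\ge\|w\|.\end{cases}$$
The functions $\delta_\pm^2$ are convex with 2-Lipschitz gradients. The formula shows that
$$\partial_u(\delta_+^2-\delta_-^2)=2\max(|u|,\|w\|),\qquad\|w\|\le\sqrt2\,\delta_\pm+|u|.\tag{11}$$
If two potentials $U_\pm$ are exchanged by $u\mapsto-u$, they have the same normalizing constant, and hence
$$\mathrm{TV}(\pi_+,\pi_-)=\pi_+\big(\tanh(|U_+-U_-|/2)\big).\tag{12}$$

**The instances.** Put $\tau=1050\varepsilon$, which is at most $1/4$ if $\varepsilon_0$ is small. Set
$$s^2=\frac{W^2}{8\tau^2},\qquad\alpha=\frac{\tau^2}{ds^2},\qquad p=\frac{4\alpha}L=\frac{32\tau^4}{LdW^2}.$$
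Then $s^{-2}\le L/2$, $\alpha s^2\le1$ and $p\le1$.

In instance $\pm$, start from $u^2/(2s^2)$ and add $L\delta_\pm^2/4$ with probability $p$. All these functions are convex, have $L$-Lipschitz gradients and are minimized at $0$. The mean potentials are
$$U_\pm=u^2/(2s^2)+\alpha\delta_\pm^2.$$
By (11), $\alpha\max(u^2,\|w\|^2)\le4U_\pm$, so $e^{-U_\pm}$ is integrable. Since $U_\pm$ is homogeneous of degree two, $\pi_\pm(U_\pm)=d/2$.

**Wasserstein distance.** By symmetry, $\pi_+$ and $\pi_-$ have the same $w$-marginal. Given $w$, both have $s^{-2}$-convex potentials in $u$. Apply (3) conditionally on $w$ and use (11):
$$W_2^2(\pi_+,\pi_-)\le s^4\,\pi_+\big(|\partial_u(U_+-U_-)|^2\big)\le16\alpha s^4\,\pi_+(U_+)=8\tau^2s^2=W^2.$$

**Total variation distance.** Put $\bar u=u/s$ and $\bar w=\sqrt\alpha\,w$. Then
$$\bar u^2/2\le U_+\le\tfrac32(\bar u^2+\|\bar w\|^2).$$
Use the upper bound for the normalizing constant and the lower bound for the numerator. With the volume bound for a ball used in Section 6.1, we get
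$$\pi_+\big(\|\bar w\|\le\sqrt{d-1}/20\big)\le\sqrt3\,(3e/400)^{(d-1)/2}\le1/4.$$
Given $w$, the potential of $\bar u$ has a 3-Lipschitz derivative. Its density is therefore at most $\sqrt{3/(2\pi)}$, and $\pi_+(|\bar u|\le1/6)\le1/4$.

By (11), with $\pi_+$-probability at least $1/2$,
$$|U_+-U_-|/2\ge\alpha|u|\|w\|=\frac{\tau}{\sqrt d}\,|\bar u|\|\bar w\|\ge\frac\tau{170}.$$
So (12) gives $\mathrm{TV}(\pi_+,\pi_-)\ge\frac12\tanh(\tau/170)\ge\tau/350=3\varepsilon$.

**Conclusion.** The two instances produce the same data unless the rare term appears. Hence $3\varepsilon\le2\varepsilon+np$, and $n\ge\varepsilon/p=cLdW^2/\varepsilon^3$. ∎

### 6.5 Proof of Proposition 11

For $R>0$, let $H_R(t)=t^2/2$ on $[0,R]$ and $H_R(t)=Rt-R^2/2$ for $t>R$. The function $H_R(\delta_\pm)$ is the Moreau envelope of $R\delta_\pm$, so it is convex with 1-Lipschitz gradient. Take $R=(d-1)/100\ge1$, and define
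$$g_0=H_1(\delta_+)+H_1(\delta_-),\qquad g_\pm=g_0+H_R(\delta_\pm).$$
These functions are convex, have 3-Lipschitz gradients and are minimized at $0$.

Let $\eta_\theta$ give probability $(1\pm\theta)/(2R)$ to $g_\pm$ and the remaining mass to $g_0$. We compare $\eta_\theta$ and $\eta_{-\theta}$ for $\theta=1/(4R)$. Since $\delta_\pm\le\|x\|\le\delta_++\delta_-$,
$$\|x\|-1\le U_{\pm\theta}(x)\le3\|x\|.$$
This gives the growth condition. It also gives $|u|-1\le U_\theta\le3|u|+3\|w\|$, from which
$$\pi_\theta(\|w\|\le4R)\le3e\,\frac{(12R)^{d-1}}{(d-1)!}\le3e\Big(\frac{12e}{100}\Big)^{d-1}\le\frac16.$$

Fix $w$ with $\|w\|\ge4R$. For $|u|\le2R$, both $\delta_+$ and $\delta_-$ exceed $R$, so
$$U_{\pm\theta}(u,w)=U_\theta(0,w)\pm\theta u/\sqrt2.$$
The conditional density of $u$ therefore varies by a factor at most $e^{1/\sqrt2}$ on $[-2R,2R]$. It follows that $\pi_\theta(|u|\le R/4\mid w)\le1/3$.

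The difference $U_\theta-U_{-\theta}$ is odd and nondecreasing in $u$. So $|U_\theta-U_{-\theta}|/2\ge1/(16\sqrt2)$ with $\pi_\theta$-probability at least $1/2$. By (12), $\mathrm{TV}(\pi_\theta,\pi_{-\theta})\ge1/50$.

On the other hand, bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}(\eta_\theta|\eta_{-\theta})\le\frac{4\theta^2}{R(1-\theta^2)}\le R^{-3}.$$
By Pinsker's inequality, the two output laws are within $\sqrt{n/(2R^3)}$ of each other. Accuracy $1/200$ on both instances forces this to be at least $1/100$. Hence $n\ge cd^3$. ∎
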